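# A POWER LAW FOR THE VALUE OF SMALL VIOLATIONS OF NONANTICIPATIVITY IN DISCOUNTED STOCHASTIC CONTROL ON THE TORUS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines what is gained in an infinite horizon stochastic control problem when the nonanticipativity constraints on the controls may be violated by at most $\alpha$. The problems treated are smooth and discounted, with state on a torus and independent additive noise of positive Lipschitz density. They need not be convex. We assume interior and almost everywhere unique optimal actions, a controllability condition and a nondegenerate value function.

Let $\kappa$ be the order of the moment of the open loop Jacobian products, along the optimal trajectory, whose growth exactly offsets discounting. The gain is shown to be $\alpha^{\min(\kappa,1)+o(1)}$. For $\kappa<1$ it has exact order $\alpha^\kappa$ under further irreducibility and margin conditions. The *marginal expected value of perfect information* exists as an integrable multiplier process if, and only if, $\kappa>1$. For $\kappa<1$ not even a finitely additive multiplier exists, and this can happen for a system with negative Lyapunov exponent.

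## CONTENTS

1. Introduction
2. The perturbed problem and its critical exponent
3. Propagation of small perturbations
4. The marginal value of information
5. Examples and possible extensions

## 1. INTRODUCTION

Dempster (1981) identifies the marginal expected value of perfect information (EVPI) with the derivative of a perturbation function. This function is the optimal value of a stochastic programme whose nonanticipativity constraints are displaced by a bounded function of future observations. His setting includes nonlinear control over an infinite horizon. This paper asks whether, in that setting, a small displacement is in fact worth a proportionally small amount, and if not, what it is worth.

Let $\xi_0,\xi_1,\dots$ be independent, identically distributed *observations* in $\mathbb T=\mathbb R^d/\mathbb Z^d$, and let $\Sigma_t=\sigma(\xi_0,\dots,\xi_t)$. A *policy* is a sequence $u=(u_t)$ of measurable functions of all the observations, with values in a set $U$. For $0<\beta<1$ and a given $y_0$, consider

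$$\text{(C)}\qquad \sup_u\ J(u):=E\sum_{t\ge0}\beta^tf(z_t,u_t),\qquad z_t=y_t+\xi_t,\quad y_{t+1}=h(z_t,u_t),$$

subject to the *nonanticipativity* constraints $u_t=E\{u_t|\Sigma_t\}$. With the states eliminated, (C) is an instance of Dempster's dynamic recourse problem. Its *perturbation function* is

$$\Pi(w):=\sup\{J(u):\ u_t-E\{u_t|\Sigma_t\}=w_t\ \text{ for all }t\}.$$

It is defined on the space $W$ of sequences with $E\{w_t|\Sigma_t\}=0$ and $\|w\|:=\sup_t\|w_t\|_\infty<\infty$. We study the *gain*

$$G(\alpha):=\sup_{\|w\|\le\alpha}\Pi(w)-\Pi(0).$$

Under the standing assumptions of §2, including (A1)–(A3), its behaviour is decided by one number $\kappa\in(0,\infty]$. This is the root of $\beta e^{\Lambda(\kappa)}=1$, where $\Lambda(p)$ is the growth rate of the $p$th moments of products of the matrices $\partial_zh$ along the optimal trajectory. We put $\kappa=\infty$ if there is no root.

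| | $G(\alpha)$ as $\alpha\to0$ | Multiplier for nonanticipativity |
|---|---|---|
| $\kappa>1$ | asymptotic to $c\alpha$, $c>0$ | exists in $L_1$ |
| $\kappa=1$ | $\alpha^{1+o(1)}$ | never in $L_1$; may exist in $L_\infty^*$ |
| $\kappa<1$ | $\alpha^{\kappa+o(1)}$; of order $\alpha^\kappa$ under (A4), (A5) | none in $L_\infty^*$ |

The mechanism is as follows. A perturbation of the first control which depends on a distant observation cannot be corrected by feedback before that observation arrives. Meanwhile the dynamics may amplify it to order one, and its sign may be chosen to suit the observation. The discounted probability of such amplification is about $\alpha^\kappa$. There are two difficulties in making this exact. The controller may act suboptimally in order to promote amplification. Also, the linearization must be controlled on rare paths of unbounded length.

Integrable multipliers for convex problems with finite horizon were obtained by Rockafellar and Wets (1976), and under weaker conditions by Pennanen and Perkkiö (2018). Dentcheva and Ruszczyński (2021) treat nonlinear finite horizon problems with Lipschitz objective. Davis and Burstein (1992) construct multipliers for diffusions from the pathwise adjoint equation. Dempster's infinite horizon theory presupposes a differentiable objective on $L_\infty$. Our results show that for $\kappa<1$ the objective is not even Lipschitz there, although each of its terms is smooth. We know of no earlier necessary and sufficient condition for the multiplier in nonlinear infinite horizon control, and of no earlier determination of the rate when the multiplier fails to exist.

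Several of the ideas used come from elsewhere. Exponents defined by moment equations go back to Kesten (1973), and govern the separation of nearby trajectories of stochastic flows (Baxendale and Stroock, 1988). Eyink, Haine and Lea (2004) found power law tails for pathwise adjoint sensitivities of chaotic systems. Shinbrot et al. (1990) used amplification to steer deterministic systems by small controls. In deterministic control, the competition between discounting and expansion yields Hölder bounds on value functions (Capuzzo Dolcetta and Ishii, 1984). Inequality (3.2) below is a version of the quasi-multiplicativity of Feng (2009), and the potential (3.3) is modelled on the extremal norms of Barabanov (1988).

The assumptions are given in §2, the estimates in §3 and the theorems in §4. In §5 we verify the assumptions for a class of problems and give examples. We also show there that a linear bound is restored if the *states*, as well as the controls, are required to be nearly nonanticipative. Thus the marginal EVPI depends on constraints which are redundant in the unperturbed problem.

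## 2. THE PERTURBED PROBLEM AND ITS CRITICAL EXPONENT

Throughout, $U\subset\mathbb R^{d'}$ is compact and convex, and $f$ and $h$ are $C^2$. The observations have a Lipschitz density $q$ with $0<q_-\le q\le q_+$. Fix a Lipschitz constant $K\ge2$ for $f$, $h$ and their first derivatives on $\mathbb T\times U$. Fix also $\theta\in(0,1]$ with $\beta K^\theta<1$. The positive constants $c,C$ depend only on the data and on the exponents in use. Displacements in $\mathbb T$ are lifted to $\mathbb R^d$.

The value function $V$ is the bounded solution of

$$V(z)=\max_{u\in U}Q(z,u),\qquad Q(z,u):=f(z,u)+\beta\bar V(h(z,u)),\qquad \bar V(y):=\int V(z)q(z-y)\,dz .$$

Since $q$ is Lipschitz, so are $\bar V$ and $V$. It follows that $\bar V$ and $Q$ are $C^1$. Put $\gamma:=V-Q\ge0$. For an adapted policy $v$ with states $z_t$, telescoping gives

$$J(v)=\Pi(0)-\Gamma(v),\qquad \Gamma(v):=E\sum_t\beta^t\gamma(z_t,v_t). \tag{2.1}$$

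Let $\varphi$ be a Borel optimal feedback, and put

$$A(z):=\partial_zh(z,\varphi(z)),\qquad B(z):=\partial_uh(z,\varphi(z)).$$

The following are assumed in §§2–4.

**(A1)** Every zero $(z,u)$ of $\gamma$ has $u$ interior to $U$. For almost every $z$ there is only one such $u$.

**(A2)** *(Controllability.)* No proper subspace of $\mathbb R^d$ both contains the range of $B(z)$ and is invariant under $A(z)$, for almost every $z$.

**(A3)** There is no $x\ne0$ with $x\cdot\nabla V=0$ almost everywhere.

By (A1) and compactness, optimal actions stay a positive distance from the boundary of $U$. By (A1) and bounded convergence,

$$\mu(\eta):=\int\operatorname{diam}\{u\in U:\gamma(z,u)\le\eta\}\,dz\to0\qquad(\eta\to0).$$

Since $\int\nabla V=0$, the integral $\int|\ell+x\cdot\nabla V|$ is at least $|\ell|$. It is also at least $\int|x\cdot\nabla V|-|\ell|$. Hence (A3) gives

$$\int|\ell+x\cdot\nabla V(z)|\,dz\ge c|x|\qquad(\ell\in\mathbb R,\ x\in\mathbb R^d). \tag{2.2}$$

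Two further conditions are used only where stated.

**(A4)** *(Irreducibility.)* No subspace other than $\{0\}$ and $\mathbb R^d$ is invariant under almost every $A(z)$.

**(A5)** *(Margin.)* $\mu(\eta)\le C\eta^\nu$ for some $\nu>0$.

Write $y_t^*,z_t^*,u_t^*$ for the optimal trajectory, and put $A_t:=A(z_t^*)$, $B_t:=B(z_t^*)$ and

$$\Phi_n:=A_{n-1}\cdots A_0,\qquad L_n:=A_{n-1}\cdots A_1B_0 .$$

Let $E_y$ denote expectation when $y_0=y$. Let $P^*$ and $E^*$ refer to the optimal chain with $z_0^*$ uniform. A time $\sigma$ is *predictable* if $\{\sigma=n\}\in\Sigma_{n-1}$ for all $n$, with $\Sigma_{-1}$ trivial. Discounted quantities are zero on $\{\sigma=\infty\}$. The bounds on $q$ give the following, also under $P^*$.

**(M)** Given the observations before a predictable time $\sigma$, the law of $(z^*_{\sigma+t})_{t\ge0}$ lies between $q_-P^*$ and $q_+P^*$. The joint law of $(z_0^*,\dots,z_{k-1}^*)$ and $(z^*_{k+t})_{t\ge0}$ dominates $q_-^{k+1}\,\mathrm{Leb}^k\otimes P^*$.

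For $p>0$ put $m_n(p):=E^*\|\Phi_n\|^p$. By (M), the sequence $q_+m_n(p)$ is submultiplicative. So the *moment Lyapunov function* $\Lambda(p):=\lim n^{-1}\log m_n(p)$ exists, and

$$q_+m_n(p)\ge e^{n\Lambda(p)}. \tag{2.3}$$

Jensen's inequality and $\|A\|\le K$ give, for $p<p'$,

$$(p'/p)\Lambda(p)\le\Lambda(p')\le\Lambda(p)+(p'-p)\log K .$$

Thus $\Lambda$ is continuous or identically $-\infty$. Define

$$\kappa:=\sup\{p>0:\beta e^{\Lambda(p)}<1\}.$$

Then $\beta e^{\Lambda(p)}$ is less than, equal to or greater than $1$ according as $p$ is less than, equal to or greater than $\kappa$. Since $\Lambda(\theta)\le\theta\log K$, we have $\kappa>\theta$.

## 3. PROPAGATION OF SMALL PERTURBATIONS

We begin with the linearized dynamics.

**Lemma: 3.1.**

(i) *For all $n$, $\ \sum_{k<d}E\|L_{n+k+1}\|\ge c\,e^{n\Lambda(1)}$.*

(ii) *If $\kappa<\infty$ and $r>1$, then $\tau(r):=\inf\{n\ge1:\|L_n\|\ge r\}$ satisfies $E\beta^{\tau(r)}\ge cr^{-\kappa}$.*

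(iii) *If $p<\kappa$, there is $b>\beta$ such that $E_y[b^\sigma\|\Phi_\sigma\|^p]\le C$ for all $y$ and all predictable $\sigma$. Under (A4) this also holds for $p=\kappa<\infty$, with $b=\beta$.*

■ Write $A^{[k]}(x):=A(x_k)\cdots A(x_1)$, with $A^{[0]}=I$. Let $F_k$ be the smallest subspace containing the range of $A^{[j]}(x)B(x_0)$ for almost every $x$ and all $j\le k$. By Fubini's theorem, $A(z)F_k\subset F_{k+1}$ for almost every $z$. By (A2), $F_0\ne\{0\}$, and $F_{k+1}\neq F_k$ unless $F_k=\mathbb R^d$. Hence $F_{d-1}=\mathbb R^d$. By compactness, every $d\times d$ matrix $M$ satisfies

$$\sum_{k<d}\int\|MA^{[k]}(x)B(x_0)\|\,dx\ge c\|M\|. \tag{3.1}$$

Under (A4), the same argument with a nonzero matrix $M'$ in place of $B$ gives

$$\sum_{k<d}\int\|MA^{[k]}(x)M'\|^p\,dx\ge c\|M\|^p\|M'\|^p. \tag{3.2}$$

Part (i) follows from (M), (3.1) and (2.3).

For (ii), let $\sigma(r):=\inf\{n:\|\Phi_n\|\ge r\}$ and $s:=q_+E^*\beta^{\sigma(r)}$. Put $T_0=0$. Let $T_{j+1}$ be the first time at which the product of the $A_t$ begun at $T_j$ has norm at least $r$. Then $E^*\beta^{T_j}\le s^j$ by (M), and $\|\Phi_n\|\le(Kr)^{j+1}$ for $T_j\le n<T_{j+1}$. Therefore

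$$\sum_n\beta^nm_n(\kappa)\le(1-\beta)^{-1}\sum_js^j(Kr)^{(j+1)\kappa}.$$

The left side diverges by (2.3), so $s\ge(Kr)^{-\kappa}$.

The integrands in (3.1) are at most $K^d\|M\|$. So there is $c_0\in(0,1)$ such that the sets on which they are at least $c_0\|M\|$ have total measure at least $c_0$. For each $k<d$ apply (M), taking for $M$ the product begun at time $k+1$ and stopped when its norm reaches $r/c_0$. Summing over $k$ gives

$$d\,E\beta^{\tau(r)}\ge cE^*\beta^{\sigma(r/c_0)}\ge cr^{-\kappa}.$$

For (iii) with $p<\kappa$, choose $b>\beta$ with $be^{\Lambda(p)}<1$. The expectation is then at most $q_+\sum_nb^nm_n(p)<\infty$.

For $p=\kappa$, take $\beta/2\le b<\beta$ and put $Z(M):=\sum_nb^nE^*\|\Phi_nM\|^\kappa<\infty$. For each $k<d$, discard the first $k$ terms of this sum and apply (M). Adding the results and using (3.2) gives $Z(M)\ge cZ(I)\|M\|^\kappa$, with $c$ independent of $b$. By (M) again,

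$$q_+Z(I)\ge E_y\sum_{n\ge\sigma}b^n\|\Phi_n\|^\kappa\ge q_-E_y[b^\sigma Z(\Phi_\sigma)]\ge c\,Z(I)\,E_y[b^\sigma\|\Phi_\sigma\|^\kappa].$$

Divide by $Z(I)$ and let $b\uparrow\beta$. ■

The next lemma converts bounds at stopping times into bounds on sums.

**Lemma: 3.2.** *Let $X_t\ge0$ be $\Sigma_{t-1}$-measurable, let $\sigma$ be predictable, and suppose $X_t\le\delta$ for $t<\sigma$. Suppose also that $E[\beta^{\sigma'}X_{\sigma'}^p]\le H$ for all predictable $\sigma'\le\sigma$. Then, for $s>p$,*

$$E\sum_{t<\sigma}\beta^tX_t^s\le CH\delta^{s-p}.$$

■ Stopping when $X_t$ first exceeds $x$, or at $\sigma$ if earlier, gives

$$E\sum_{t<\sigma}\beta^t1_{\{X_t>x\}}\le(1-\beta)^{-1}Hx^{-p}.$$

Integrate against $sx^{s-1}dx$ over $(0,\delta)$. ■

Anticipating displacements cannot be treated directly by martingale methods. We shall enclose them in predictable *sets*, whose size is measured by a potential.

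For a nonempty compact $S\subset\mathbb R^d$ write $|S|:=\max_{x\in S}|x|$, and let $\mathcal B(r)$ be the closed ball of radius $r$ about $0$. Given $p\le1$ and $b$ as in Lemma 3.1(iii), define

$$N(y,S):=\sup_\sigma E_y[b^\sigma|\Phi_\sigma S|^p], \tag{3.3}$$

the supremum being over bounded predictable times. The optimal stopping equation is

$$N(y,S)=\max\Big\{|S|^p,\ b\int N\big(h(z,\varphi(z)),A(z)S\big)\,q(z-y)\,dz\Big\}. \tag{3.4}$$

Lemma 3.1(iii) gives $|S|^p\le N(y,S)\le C|S|^p$. Moreover,

$$N(y',S')\le N(y,S)+C|y-y'|\,|S|^p+Cr^p\qquad\text{if }S'\subset S+\mathcal B(r). \tag{3.5}$$

Here the dependence on $S$ follows from (3.3) and the subadditivity of $x\mapsto x^p$. The dependence on $y$ follows from (3.4), since $q$ is Lipschitz.

We now show that suboptimal actions cannot profitably promote amplification.

**Proposition: 3.3.** *Let $v$ be an adapted policy, and let $u$ be any policy with $|u_t-v_t|\le\alpha$ for all $t$. Let $\varepsilon_t$ be the absolute difference of their undiscounted rewards in period $t$.*

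(i) *Let $p\le1$ and $p<\kappa$. There are $\lambda<1$ and $\delta_0>0$ such that, for $\delta\le\delta_0$, $n\ge0$ and $\alpha\le\alpha_0(n,\delta)$,*

$$E\sum_{t\ge n}\beta^t\varepsilon_t\le C\big(\delta^{-p}\lambda^n\alpha^p+\delta^\theta\,\Gamma(v)\big).$$

(ii) *Let $p$ be as in (i), or let $p=\kappa<1$ and assume (A4) and (A5). For all sufficiently small $\alpha$, uniformly in $u$ and $v$,*

$$J(u)-\Pi(0)\le C\alpha^p-\tfrac12\Gamma(v).$$

■ Let $y_t,z_t$ be the states under $v$, and let $z_t+\Delta_t$ be the states under $u$. Define $\Sigma_{t-1}$-measurable sets $S_t$ by

$$S_0=\{0\},\qquad S_{t+1}=\partial_zh(z_t,v_t)S_t+\mathcal B(K\alpha+KD_t^2),\qquad D_t:=|S_t|.$$

By Taylor's formula and induction, $\Delta_t\in S_t$.

For $\alpha\le\delta\le1$ put $\tau:=\inf\{t:D_t\ge\delta\}$, so that $D_\tau\le3K\delta$. For $\alpha\le\alpha_0(n,\delta)$ we have $\tau\ge n$ surely. Since $|\Delta_{t+1}|\le K|\Delta_t|+K\alpha$, we have $|\Delta_{\tau+j}|\le CK^j\delta$. Also $\varepsilon_t\le C(\alpha+\min(1,|\Delta_t|))$ and $\beta K^\theta<1$. Hence

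$$\sum_{t\ge n}\beta^t\varepsilon_t\le C\Big(\beta^n\alpha+\sum_{n\le t<\tau}\beta^tD_t+\delta^\theta\beta^\tau\Big). \tag{3.6}$$

Put $N_t:=N(y_t,S_t)$, $\gamma_t:=\gamma(z_t,v_t)$ and $e_t:=|v_t-\varphi(z_t)|$. The point $y_{t+1}$ is within $Ke_t$ of $h(z_t,\varphi(z_t))$, and

$$S_{t+1}\subset A(z_t)S_t+\mathcal B(Ke_tD_t+K\alpha+KD_t^2).$$

As $e_t$ is bounded, (3.5) gives

$$N_{t+1}\le N\big(h(z_t,\varphi(z_t)),A(z_t)S_t\big)+C(\alpha^p+D_t^{2p}+e_t^pD_t^p).$$

Let $\eta>0$ be $\Sigma_{t-1}$-measurable. Separating the cases $\gamma_t\le\eta$ and $\gamma_t>\eta$, and using Jensen's inequality, we have

$$E\{e_t^p|\Sigma_{t-1}\}\le q_+\mu(\eta)^p+C\eta^{-1}E\{\gamma_t|\Sigma_{t-1}\}.$$

By (3.4), therefore, on $\{t<\tau\}$,

$$\beta E\{N_{t+1}|\Sigma_{t-1}\}\le\frac\beta bN_t+C\Big(\alpha^p+D_t^{2p}+\mu(\eta)^pD_t^p+\eta^{-1}D_t^pE\{\gamma_t|\Sigma_{t-1}\}\Big). \tag{3.7}$$

*The case $p<\kappa$.* Here $b>\beta$. Put $\lambda_0:=(1+\beta/b)/2$. Fix constants $\eta$ and $\delta_0$ so small that $C(\delta_0^p+\mu(\eta)^p)\le1-\lambda_0$ for the constant in (3.7). Since $D_t^p\le N_t$, the numbers $x_t:=\beta^tE[N_t;\,t\le\tau]$ satisfy

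$$x_0=0,\qquad x_{t+1}\le\lambda_0x_t+C\beta^t(\alpha^p+\delta^pE\gamma_t).$$

For a fixed $\lambda\in(\max(\lambda_0,\beta),1)$ it follows that

$$\sum_{t\ge n}x_t\le C(\lambda^n\alpha^p+\delta^p\,\Gamma(v)).$$

The last two terms in the parentheses of (3.6) have expectations at most $\delta^{1-p}$ and $\delta^{\theta-p}$ times this sum, respectively. This proves (i). For (ii), take $n=0$, fix $\delta$ with $C\delta^\theta\le\frac12$, and use (2.1).

*The case $p=\kappa<1$.* Here $b=\beta$. In (3.7) take $\eta=D_t^{\theta/2}$; if $D_t=0$, the terms involving $\eta$ are simply absent. Put $\epsilon:=\min(p,p\nu\theta/2)$. Let $H$ be the supremum of $E[\beta^\sigma D_\sigma^p]$ over predictable $\sigma\le\tau$, which is finite. Recall that $p>\theta$. Optional stopping in (3.7), with (A5) and Lemma 3.2, gives

$$H\le C\Big(\alpha^p+E\sum_{t<\tau}\beta^tD_t^{p+\epsilon}+\delta^{p-\theta/2}\Gamma(v)\Big)\le C\big(\alpha^p+\delta^\epsilon H+\delta^{p-\theta/2}\Gamma(v)\big).$$

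For small $\delta$ the middle term is absorbed. By (3.6) and Lemma 3.2 with $s=1$,

$$E\sum_t\beta^t\varepsilon_t\le C(\alpha+\delta^{\theta-p}H)\le C\big(\delta^{-p}\alpha^p+\delta^{\theta/2}\Gamma(v)\big).$$

Fix $\delta$ with $C\delta^{\theta/2}\le\frac12$ and use (2.1). ■

For the opposite inequality it suffices to violate only the first constraint.

**Proposition: 3.4.** *Let $\kappa<1$. Let $p<\kappa$, or let $p=\kappa$ and assume (A4). There is $\delta_0>0$ such that*

$$G(2\alpha)\ge c\,\alpha^\kappa\delta^{1-\kappa}-C\alpha^p\delta^{1-p/2}\qquad(0<\alpha<\delta\le\delta_0).$$

■ *The linearization.* For $|a|\le\alpha$, let $\Delta_t(a)$ be the displacement of $z_t^*$ caused by replacing $u_0^*$ by $u_0^*+a$, all later controls being unchanged. Put $X_0:=\alpha$, and $X_t:=\alpha\|L_t\|$ for $t\ge1$. Define

$$R_0=\{0\},\qquad R_{t+1}=A_tR_t+\mathcal B\big(K(X_t+|R_t|)^2\big).$$

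By Taylor's formula and induction, $\Delta_t(a)-L_ta\in R_t$ for $t\ge1$. Let

$$\sigma:=\inf\{t:X_t\ge\delta\ \text{ or }\ |R_t|\ge\delta^{3/2}\}.$$

Then $\sigma\ge1$, $X_\sigma\le K\delta$ and $|R_\sigma|\le5K\delta^{3/2}$.

Lemma 3.1(iii), applied from time $1$, gives $E[\beta^{\sigma'}X_{\sigma'}^p]\le C\alpha^p$ for every predictable $\sigma'$. Let $H<\infty$ be the supremum of $E[\beta^{\sigma'}|R_{\sigma'}|^p]$ over predictable $\sigma'\le\sigma$. Apply (3.4), (3.5) and optional stopping to $N(y_t^*,R_t)$, and then use Lemma 3.2. This gives

$$H\le CE\sum_{t<\sigma}\beta^t(X_t^{2p}+|R_t|^{2p})\le C(\alpha^p\delta^p+\delta^{3p/2}H).$$

So $H\le C\alpha^p\delta^p$ if $\delta_0$ is small. Since $p<1$, Lemma 3.2 and the bound on $|R_\sigma|$ now give

$$E\sum_{t<\sigma}\beta^tX_t^2+E\sum_{t\le\sigma}\beta^t|R_t|\le C\big(\alpha^p\delta^{2-p}+H\delta^{3(1-p)/2}\big)\le C\alpha^p\delta^{1-p/2}. \tag{3.8}$$

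Further, $\sigma\le\tau(\delta/\alpha)$ and $E[\beta^\sigma;\,|R_\sigma|\ge\delta^{3/2}]\le H\delta^{-3p/2}$. Hence, by Lemma 3.1(ii),

$$E[\beta^\sigma X_\sigma]\ge\delta\big(E\beta^{\tau(\delta/\alpha)}-H\delta^{-3p/2}\big)\ge c\,\alpha^\kappa\delta^{1-\kappa}-C\alpha^p\delta^{1-p/2}. \tag{3.9}$$

*The policy.* Fix $n\ge1$ and put $T:=\min(\sigma,n)$. Choose $a$, as a measurable function of the observations before $T$, with $|a|=\alpha$ and $|L_Ta|=X_T$. For $s=\pm1$, let $Y(s)$ be the change in

$$\sum_{t<T}\beta^tf(z_t,u_t)+\beta^TV(z_T)$$

caused by replacing $u_0^*$ by $u_0^*+sa$. Choose $s$ to maximize $Y(s)$, so that $s$ is $\Sigma_T$-measurable.

Use the controls $u_0=u_0^*+sa$, then $u_t=u_t^*$ for $1\le t<T$, and then the feedback $\varphi$ at the perturbed state from time $T$ on. These lie in $U$ if $\delta_0$ is small. Every control after the first is adapted, and $|u_0-E\{u_0|\Sigma_0\}|\le2\alpha$. Thus

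$$G(2\alpha)\ge E\max\{Y(1),Y(-1)\}.$$

Taylor's formula gives

$$Y(s)=s\big(\ell+\beta^T\nabla V(z_T^*)\cdot L_Ta\big)+\mathcal E(s).$$

Here $\ell$ collects the linear terms from the periods $t<T$, and depends only on the observations before $T$. The remainder satisfies

$$|\mathcal E(s)|\le C\sum_{t<T}\beta^tX_t^2+C\sum_{t\le T}\beta^t|R_t|+\beta^T\big|V(z_T^*+sL_Ta)-V(z_T^*)-s\nabla V(z_T^*)\cdot L_Ta\big|.$$

Translation is continuous in $L_1$, so there is an increasing function $\omega$ with $\omega(0+)=0$ and

$$\int|V(z+x)-V(z)-x\cdot\nabla V(z)|\,dz\le|x|\,\omega(|x|).$$

Given the observations before $T$, the density of $z_T^*$ lies between $q_-$ and $q_+$. By (2.2) and (3.8),

$$G(2\alpha)\ge\big(c-C\omega(K\delta)\big)E[\beta^TX_T]-C\alpha^p\delta^{1-p/2}.$$

Take $\delta_0$ so small that the first factor is at least $c/2$. Let $n\to\infty$ and apply (3.9). ■

## 4. THE MARGINAL VALUE OF INFORMATION

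We first note a stability property of optimal policies.

**(S)** Let $v^j$ be adapted policies with states $z_t^j$, and suppose $E\sum_{t<n}\beta^t\gamma(z_t^j,v_t^j)\to0$. Then, in probability, $v_t^j\to u_t^*$ for $t<n$ and $z_t^j\to z_t^*$ for $t\le n$.

This follows by induction on $t$. If $z_t^j\to z_t^*$, uniform continuity gives $\gamma(z_t^*,v_t^j)\to0$. The function $\gamma(z_t^*,\cdot)$ almost surely has a unique zero, so $v_t^j\to u_t^*$. Hence $z^j_{t+1}\to z^*_{t+1}$.

Dempster considers perturbations of a single constraint which look finitely far ahead. In these directions the derivative always exists. For $n\ge1$, let $W_n$ consist of those $w\in W$ with $w_0$ measurable for $\Sigma_n$ and $w_t=0$ for $t\ge1$. Put

$$M_n:=\partial_uf(z_0^*,u_0^*)+\sum_{1\le t<n}\beta^tL_t^\top\partial_zf(z_t^*,u_t^*)+\beta^nL_n^\top\nabla V(z_n^*).$$

**Lemma: 4.1.** *For $w\in W_n$,*

$$\frac{d}{d\alpha}\Pi(\alpha w)\Big|_{\alpha=0}=E[M_n\cdot w_0].$$

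■ Under a policy $v+\alpha w$ with $v$ adapted, the state $z_n$ is $\Sigma_n$-measurable. Optimizing from time $n$ on, we find that $\Pi(\alpha w)$ is the supremum of $J_n(v+\alpha w)$, where

$$J_n(u):=E\Big[\sum_{t<n}\beta^tf(z_t,u_t)+\beta^nV(z_n)\Big].$$

The functional $J_n$ is Lipschitz, and $u^*+\alpha w$ is feasible for small $\alpha$. So any $v^\alpha$ which is optimal to within $\alpha^2$ has $J_n(v^\alpha)\ge\Pi(0)-O(|\alpha|)$, and (S) applies to it.

Let $z$ be a point with a unique optimal action. Then $\varphi$ is continuous at $z$. The difference $V(z'')-V(z')$ lies between the corresponding differences of $Q(\cdot,\varphi(z'))$ and $Q(\cdot,\varphi(z''))$. As $Q$ is $C^1$,

$$V(z'')-V(z')=\nabla V(z)\cdot(z''-z')+o(|z''-z'|)\qquad(z',z''\to z).$$

Almost surely $z_n^*$ is such a point. By (S) and bounded convergence,

$$\alpha^{-1}[J_n(v^\alpha+\alpha w)-J_n(v^\alpha)]\to E[M_n\cdot w_0].$$

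The same holds with $u^*$ in place of $v^\alpha$. Since $J_n(v^\alpha)\le\Pi(0)=J_n(u^*)$, these two limits give the upper and lower bounds required. ■

Call $\rho\in L_\infty^*$ a *multiplier* for the first constraint if $\rho(w_0)$ equals the derivative in Lemma 4.1 for every $n$ and every $w\in W_n$. This is the least that the interpretation as marginal EVPI requires. As in Rockafellar and Wets (1976), we do not ask that multipliers be adapted, since an adapted integrable process annihilates $W$.

**Theorem: 4.2.** *Assume (A1)–(A3).*

(i) *If $\kappa>1$, then $\Pi$ is Fréchet differentiable at $0\in W$. Its derivative is the nonzero functional $w\mapsto\sum_tE[\rho_t\cdot w_t]$, where $\sum_tE|\rho_t|<\infty$ and*

$$\rho_t:=\beta^t\partial_uf(z_t^*,u_t^*)+\sum_{s>t}\beta^s(A_{s-1}\cdots A_{t+1}B_t)^\top\partial_zf(z_s^*,u_s^*).$$

(ii) *If $\kappa\le1$, the first constraint has no multiplier in $L_1$.*

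(iii) *If $\kappa<1$, it has no multiplier in $L_\infty^*$.*

■ Let $\chi$ be a $\Sigma_n$-measurable unit vector in the direction of $M_n-E\{M_n|\Sigma_{n-1}\}$. Take $w_0:=\chi-E\{\chi|\Sigma_{n-1}\}$. This defines an element of $W_n$ of norm at most $2$.

Only the last term of $M_n$ depends on $\xi_n$. Take the scalar product with a $\Sigma_{n-1}$-measurable unit vector at which $L_n$ attains its norm, and apply (2.2). This gives

$$E[M_n\cdot w_0]=E\big|M_n-E\{M_n|\Sigma_{n-1}\}\big|\ge c\beta^nE\|L_n\|. \tag{4.1}$$

By Lemma 3.1(i), the right side is unbounded in $n$ if $\kappa<1$. This proves (iii). If $\kappa\le1$, the right side does not tend to zero. But for a multiplier $\rho\in L_1$, the left side would be at most

$$E\big|E\{\rho|\Sigma_n\}-E\{\rho|\Sigma_{n-1}\}\big|,$$

which tends to zero by martingale convergence. This proves (ii).

Now let $\kappa>1$. The double series defining $(\rho_t)$ converges absolutely in $L_1$, because $\sum_n\beta^nm_n(1)<\infty$. Let $\rho_t^n$ be obtained by retaining only the rewards of periods before $n$. Then $\sum_tE|\rho_t-\rho_t^n|\to0$.

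Let $\alpha_j:=\|w^j\|\to0$. Let $v^j$ be adapted policies such that $v^j+w^j$ is a policy and $\Gamma(v^j)=O(\alpha_j)$. We claim that

$$J(v^j+w^j)-J(v^j)=\sum_tE[\rho_t\cdot w_t^j]+o(\alpha_j). \tag{4.2}$$

For fixed $n$, Taylor's formula and (S) show that the periods $t<n$ contribute $\sum_tE[\rho_t^n\cdot w_t^j]+o(\alpha_j)$. By Proposition 3.3(i) with $p=1$, the remaining periods contribute at most $C\delta^{-1}\lambda^n\alpha_j+C\delta^\theta\Gamma(v^j)$ in absolute value. Divide by $\alpha_j$ and let $j\to\infty$, then $n\to\infty$, then $\delta\to0$. This proves (4.2).

Taking $v^j=u^*$ gives

$$\Pi(w^j)\ge\Pi(0)+\sum_tE[\rho_t\cdot w_t^j]+o(\alpha_j).$$

Next take $v^j$ optimal for $\Pi(w^j)$ to within $\alpha_j^2$. The inequality just proved and Proposition 3.3(ii) show that $\Gamma(v^j)=O(\alpha_j)$. So (4.2) and $J(v^j)\le\Pi(0)$ give the reverse inequality. Finally, the derivative is nonzero by (4.1) with $n=1$, since $E\|B_0\|>0$ by (A2). ■

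We can now state what a small violation of nonanticipativity is worth.

**Theorem: 4.3.** *Assume (A1)–(A3). Then*

$$\lim_{\alpha\downarrow0}\frac{\log G(\alpha)}{\log\alpha}=\min(\kappa,1).$$

*If $\kappa>1$, then $G(\alpha)/\alpha$ has a finite positive limit. If $\kappa<1$ and (A4) and (A5) also hold, then*

$$c\,\alpha^\kappa\le G(\alpha)\le C\alpha^\kappa\qquad\text{for all small }\alpha .$$

■ For $\kappa>1$, Theorem 4.2(i) shows that $G(\alpha)/\alpha$ tends to the norm of the derivative.

Let $\kappa\le1$. A policy $u$ feasible for $\Pi(w)$ is within $\|w\|$ of the adapted policy $v_t=E\{u_t|\Sigma_t\}$. So Proposition 3.3(ii) gives $G(\alpha)\le C\alpha^p$ for every $p<\kappa$. It gives the same bound for $p=\kappa<1$ under (A4) and (A5).

For $\kappa=1$, Lemma 4.1 and (4.1) with $n=1$ give $G(\alpha)\ge c\alpha$.

For $\kappa<1$, fix $\epsilon\in(0,1)$ and put $\delta=\alpha^\epsilon$ in Proposition 3.4. Choose $p<\kappa$ so close to $\kappa$ that

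$$p+\epsilon(1-p/2)>\kappa+\epsilon(1-\kappa).$$

Then $G(2\alpha)\ge c\alpha^{\kappa+\epsilon(1-\kappa)}$ for small $\alpha$, and $\epsilon$ is arbitrary. Under (A4), take instead $p=\kappa$ and a small fixed $\delta$. Since $1-\kappa/2>1-\kappa$, this gives $G(2\alpha)\ge c\alpha^\kappa$. ■

## 5. EXAMPLES AND POSSIBLE EXTENSIONS

We first verify the assumptions for a familiar class of problems. Let

$$h(z,u)=g(z)+u,\qquad f(z,u)=f_0(z)-|u|^2/2,$$

and let $U$ contain $[-\frac12,\frac12]^d$ in its interior. Suppose that $g$ carries Lebesgue measure to a measure with density in $L_{1+\epsilon}$ for some $\epsilon>0$. This holds for local diffeomorphisms, and for circle maps whose critical points are nondegenerate.

**Proposition: 5.1.** *For this class, (A1), (A2) and (A5) hold. If $d=1$ and $f_0$ is nonconstant, all of (A1)–(A5) hold.*

■ Adding an integer vector to $u$ does not affect $h$. So optimal actions lie in $[-\frac12,\frac12]^d$, and maximizing over $U$ is the same as maximizing over $\mathbb R^d$. The function

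$$F(x):=\max_{y\in\mathbb R^d}\{\beta\bar V(y)-|y|^2/2+x\cdot y\}$$

is convex, and $F(x)-|x|^2/2$ is periodic. Let $x$ be a lift of $g(z)$. If $\gamma(z,u)\le\eta$, then for all $x'$,

$$F(x')\ge F(x)+(x'-x)\cdot(x+u)-\eta .$$

For $s>0$, the width of the set of such $u$ in a coordinate direction $e$ is therefore at most

$$s^{-1}[F(x+se)+F(x-se)-2F(x)+2\eta].$$

The integral of this over the unit cube is $s+2\eta/s$. Take $s=\sqrt\eta$. The widths are bounded, so Hölder's inequality gives (A5), and with it uniqueness almost everywhere.

Condition (A2) holds because $B=I$. For $d=1$, (A4) is vacuous, and a constant $V$ would force $f_0$ to be constant. ■

Now let $d=1$, let $f_0$ be nonconstant and let the noise be uniform. Then $\varphi=0$, $V-f_0$ is constant, the optimal states are independent and uniform, and

$$\Lambda(p)=\log\int|g'|^p .$$

*Every exponent occurs.* For $g(z)=2z$ we have $\kappa=\log(1/\beta)/\log2$.

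*Stability does not suffice.* Let $g(z)=(a/2\pi)\sin2\pi z$, with $\beta>\pi/4$ and $\pi/(2\beta)<a<2$. The Lyapunov exponent is $\log(a/2)<0$, so the series defining $\rho_t$ converges almost surely. Yet $\beta e^{\Lambda(1)}=2\beta a/\pi>1$. Hence $\kappa<1$, the gain has order $\alpha^\kappa$, and there is no multiplier.

*Finitely additive multipliers occur at $\kappa=1$.* Let $\beta=\frac12$ and $g(z)=2z+2f_0(z)$, where $f_0'>-1$. Then $g'>0$ and $\int g'=2$, so $\kappa=1$. The sum defining $M_n$ telescopes:

$$M_n=\tfrac12\Big(\prod_{t=1}^n\frac{g'(z_t^*)}2-1\Big).$$

This is a martingale bounded in $L_1$. A Banach limit of the functionals $w_0\mapsto E[M_nw_0]$ is therefore a multiplier. By Theorem 4.2(ii), every multiplier has a nonzero purely finitely additive part in the decomposition of Yosida and Hewitt (1952). Dempster's *support representation problem* thus has no $L_1$ solution here, although the data are smooth and recourse is complete.

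Dempster's own reduction of control to recourse lists the states among the decisions. The extra nonanticipativity constraints are redundant for $\alpha=0$, but they change the rate.

**Proposition: 5.2.** *In (C), suppose that each $u_t$ is within $\alpha$ of an adapted $U$-valued $v_t$, and each $z_t$ is within $\alpha$ of an adapted $\hat z_t$. Then $J(u)\le\Pi(0)+C\alpha$, whatever the value of $\kappa$.*

■ The point $y_{t+1}$ is within $2K\alpha$ of $h(\hat z_t,v_t)$, which is independent of $\xi_{t+1}$. Since $f$ and $V$ are Lipschitz,

$$E[f(z_t,u_t)+\beta V(z_{t+1})-V(z_t)]\le-E\gamma(\hat z_t,v_t)+C\alpha\le C\alpha .$$

Multiply by $\beta^t$ and sum. ■

The fractional gain is therefore collected by a state which anticipates substantially, although no control does.

We have not shown that $G(\alpha)/\alpha^\kappa$ converges, nor found the exact order at $\kappa=1$. Noncompact state spaces and continuous time also remain to be treated.

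Without discounting, the gain need not even tend to zero. Take $g(z)=2z$, $f_0(z)=\cos2\pi z$ and uniform noise. The optimal nonanticipative long run average reward is then $0$. Use controls $u_t=2^{-n}i_t$ with $i_t\in\{0,1\}$. These displace $z_s^*$ by

$$\sum_{j=1}^n2^{j-1-n}i_{s-j}\pmod 1,$$

so that $i_{s-n}$ supplies an optional half turn. In each block of $N>n$ periods, set the last $n$ digits to zero. Choose the others backwards in time so that $\cos2\pi z_s\ge0$ at all but the first $n$ dates of the block. The digits $i_{s-n+1},\dots,i_{s-1}$ are independent of $z_s^*$, so at each such date the mean of $f_0(z_s)$ is $2/\pi$. The average reward is thus at least

$$(2/\pi)(1-n/N)-n/N-4^{-n},$$

while nonanticipativity is violated by at most $2^{-n}$. Letting $N\to\infty$ and then $n\to\infty$, we see that the perturbation function jumps by at least $2/\pi$ at the origin. It would be of interest to characterize this jump for general systems.

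## REFERENCES

1. N.E. Barabanov (1988). Lyapunov indicator of discrete inclusions I. *Automat. Remote Control 49*, 152–157.
2. P.H. Baxendale & D.W. Stroock (1988). Large deviations and stochastic flows of diffeomorphisms. *Probab. Theory Related Fields 80*, 169–215.
3. I. Capuzzo Dolcetta & H. Ishii (1984). Approximate solutions of the Bellman equation of deterministic control theory. *Appl. Math. Optim. 11*, 161–181.
4. M.H.A. Davis & G. Burstein (1992). A deterministic approach to stochastic optimal control with application to anticipative control. *Stochastics Stochastics Rep. 40*, 203–256.
5. M.A.H. Dempster (1981). The expected value of perfect information in the optimal evolution of stochastic systems. IIASA Working Paper WP-81-55.
6. D. Dentcheva & A. Ruszczyński (2021). Subregular recourse in nonlinear multistage stochastic optimization. *Math. Programming 189*, 249–270.
7. G.L. Eyink, T.W.N. Haine & D.J. Lea (2004). Ruelle's linear response formula, ensemble adjoint schemes and Lévy flights. *Nonlinearity 17*, 1867–1889.
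8. D.-J. Feng (2009). Lyapunov exponents for products of matrices and multifractal analysis. Part II: General matrices. *Israel J. Math. 170*, 355–394.
9. H. Kesten (1973). Random difference equations and renewal theory for products of random matrices. *Acta Math. 131*, 207–248.
10. T. Pennanen & A.-P. Perkkiö (2018). Shadow price of information in discrete time stochastic optimization. *Math. Programming 168*, 347–367.
11. R.T. Rockafellar & R.J-B. Wets (1976). Nonanticipativity and $L^1$-martingales in stochastic optimization problems. *Math. Programming Studies 6*, 170–187.
12. T. Shinbrot, E. Ott, C. Grebogi & J.A. Yorke (1990). Using chaos to direct trajectories to targets. *Phys. Rev. Lett. 65*, 3215–3218.
13. K. Yosida & E. Hewitt (1952). Finitely additive measures. *Trans. A.M.S. 72*, 46–66.
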